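# Compression Without Findable Collisions: Nearly Tight Distortion Bounds for Dimensionality Reduction under Black-Box Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Every continuous map from $\mathbb R^n$ to a lower dimension sends some distant inputs to the same output. When the map is linear, polynomially many black-box queries expose arbitrarily large polynomial distortion. We ask whether a *nonlinear* map can keep its failures hidden, and at what distortion.

For target dimension $k$, the answer is $\tilde\Theta(n/k)$. We construct a secret, stateless, 1-Lipschitz map $h:\mathbb R^n\to\mathbb R^k$ that preserves all distances in $[1,\Delta]$ among $T$ adaptive queries within a factor of $(n/k)\cdot\mathrm{polylog}(nT\Delta)$. The adversary sees every output exactly and is computationally unbounded, and $k$ may be as small as $\mathrm{polylog}(nT\Delta)$. Conversely, a single attack with $\mathrm{poly}(n)$ queries exposes distortion $\Omega(n/k)$ in every map.

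Under standard cryptographic assumptions, we also obtain a public, polynomial-time map with $k\le n^\varepsilon$ and distortion $n^4$, even for subexponential $\Delta$. The distortion of the previous public construction grows linearly with the range of the input coordinates.

## 1 Introduction

Retrieval, verification and nearest-neighbor prediction compare inputs through a low-dimensional *embedding* $h:\mathbb R^n\to\mathbb R^k$. An embedding admits two kinds of adversarial examples: close inputs with distant images [SZS+14], and distant inputs with close images [JBZB19, SRS20]. For $T$ inputs fixed in advance, a random linear map with $k=O(\log T)$ avoids both [JL84]. No continuous map with $k<n$ avoids the second kind on all inputs, by the Borsuk–Ulam theorem.

Between these extremes lies the *black-box model*, where the issue is whether bad inputs can be found:

1. A map $h$ is sampled from a known distribution. It stays hidden and never changes.
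2. In each of $T$ steps, the adversary chooses $x\in\mathbb R^n$ based on all it has seen, and receives $h(x)$.
3. The adversary wins if $h$ distorts the distance between two of its queries.

**Definition 1 (Robustness).** Fix a distortion $D\ge1$ and a range $\Delta$. A pair with $1\le\|x-y\|\le\Delta$ is an *expansion* if $\|h(x)-h(y)\|>\|x-y\|$, and a *collision* if $\|h(x)-h(y)\|<\|x-y\|/D$. Both are *violations*. A distribution over maps is *$(T,D,\Delta)$-robust* if, for every adversary, its $T$ queries contain a violation with probability at most $1/T$.

Negative results are known for linear maps, even when the adversary sees only norm estimates. Hardt and Woodruff [HW13] defeat any polynomial approximation factor with polynomially many queries, even for $k=n-o(n)$. Their attack extends to integer inputs [GLW+25], and recent attacks use about $k^2$ queries [ACS25, CS26].

Each known positive result carries a restriction. Hiding the sketch and releasing noisy estimates supports $\tilde\Omega(k^2)$ queries [HKM+20]. Adaptive distance estimation supports many more, but stores at least $n$ numbers per point [CN20]. Robust streaming algorithms update a state as they run [BJWY20, WZ26].

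Closest to our question is robust property-preserving hashing [BLV19], developed mainly for Hamming distance [HLTW22]. Bogdanov, Rosen, Vafa and Vaikuntanathan [BRVV25] asked whether the Johnson–Lindenstrauss guarantee can be recovered against resource-bounded adaptive adversaries by constraining the inputs. On the grid $\{0,\dots,B\}^n$, they obtain a public map with distortion about $Bn/k$, assuming that a certain online algorithm is optimal. The factor $B$ arises because a fine grid contains near-kernel vectors of their Gaussian matrix.

This leaves the basic question unanswered. Can any fixed map reduce the dimension of *unconstrained* inputs and keep a bounded distortion under a large polynomial number of queries? If so, what is the best distortion?

### 1.1 Overview of contributions

We answer both questions.

**Theorem 1 (Robust Embedding).** *There is a universal constant $C$ with the following property. Let $n,T,\Delta\ge2$, let $L=\log_2(nT\Delta)$, and suppose $CL^4\le k\le n$. Then there is a $(T,D,\Delta)$-robust distribution over maps $\mathbb R^n\to\mathbb R^k$ with*
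$$D=CL^8\,n/k .$$
*The sampled map is 1-Lipschitz on all of $\mathbb R^n$.*

**Theorem 2 (Universal Attack).** *Let $\Delta\ge4n^4$ and $1\le D\le n/(800k)$. There is an adversary that, for every measurable $h:\mathbb R^n\to\mathbb R^k$, finds a violation with probability at least $0.9$ using $O(n^{13})$ queries.*

Thus, for $T$ and $\Delta$ between a fixed polynomial and any quasi-polynomial in $n$, the optimal distortion is $n/k$ up to polylogarithmic factors. If we allow distortion $\mathrm{poly}(n)$, then $k$ dimensions withstand $2^{\Omega(k^{1/4})}$ queries, provided $k$ exceeds a constant times $\log^4(n\Delta)$.

Secrecy can also be replaced by computational hardness.

**Theorem 3 (Public Key).** *Assume that collision-resistant hash functions exist and that relaxed sink-of-verifiable-line is hard (Section 6). For every $\varepsilon>0$ there are $c>0$ and a family of maps $\mathbb Q^n\to\mathbb Q^k$, samplable and computable in polynomial time, with $k\le n^\varepsilon$ for large $n$, such that the following holds. Given the full description of the map, no polynomial-size adversary finds a violation for $D=n^4$ and $\Delta=2^{n^c}$, except with negligible probability.*

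Our construction begins with a random cover of space by balls, which we call a *chart*. A typical point lies in only a few balls, and so has a sparse Lipschitz description that can be compressed. An adversary may learn the cover and move to a point where this fails.

We therefore prepare a long sequence of independent charts. A point that is atypical for chart $v$ is itself evidence that the adversary has learned about that chart. So the map can move on to chart $v+1$ without remembering anything.

The difficulty is to switch continuously. A point can be partly atypical for very many charts, and direct interpolation would use all of them. We give a Lipschitz rule that uses logarithmically many charts and exposes at most one new chart per evaluation.

**Origins of the techniques.** Moving through independent copies is the sketch switching of [BJWY20], which there requires state. Random ball covers and concatenation over scales are standard in metric embeddings [Ass83, CCG+98]. Our selection rule is related to tree-based methods for the private interior point problem [BNSV15].

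Hiding a topological obstruction at the end of a long path goes back to [HPV89], and encoding the path with an error-correcting code to [Rub16]. See [GRRS24] for related hardness of Sperner's lemma with few colors. Our attack uses response-weighted sums of Gaussian queries, as [CN20, ACS25] do for linear sketches. Its last step plays the role that online vector balancing plays for Gaussian matrices in [BRVV25].

**Scope and limitations.** Theorem 1 is information-theoretic: it does not bound the key size or the evaluation time. Theorem 3 is efficient, but its distortion does not match Theorem 2. It improves on the distortion of [BRVV25] when $B\gg n^3k$. It also excludes expansions only computationally, whereas their map excludes them for all pairs.

**Roadmap.** Section 3 describes the embedding and Section 4 analyzes it. Section 5 gives the attack, and Section 6 the public-key construction. The lemmas are proved in the appendices.

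## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$. A vector is *$p$-sparse* if it has at most $p$ nonzero entries. We use the restricted isometry property in the following form, which is Lemma 5.1 of [BDDW08] with a union bound over supports.

**Fact 1.** *There is a constant $C_0$ such that the following holds for $\delta\le1/2$. Let $A$ have $M\ge2$ columns, each uniform in $\{\pm1/\sqrt k\}^k$, any $p$ of which are independent. If $k\ge C_0(p\log M+\log(1/\delta))$, then with probability at least $1-\delta$, all $p$-sparse $z$ satisfy $\frac12\|z\|\le\|Az\|\le\frac32\|z\|$.*

## 3 Embedding description

**Definition 2 (Chart).** An *$(s,R)$-chart* on $\mathbb R^d$ consists of an *alarm* $b$ and countably many *bumps* $\varphi_c$. All are 1-Lipschitz functions $\mathbb R^d\to[0,1]$, and they satisfy two conditions.

- Each set $\{\varphi_c>0\}$ has diameter at most $R$.
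- If $b(x)<1$, then at most $s$ bumps are nonzero at $x$, and $\sum_c\varphi_c(x)\ge1$.

We use $N=2^\ell$ charts, with alarms $b_v$ and bumps $\varphi_{v,c}$ for $v\in[N]$. The alarm values determine which charts are active.

**Definition 3 (Selector).** Given $b_1,\dots,b_N\in[0,1]$, let $\bar b(0)=1$ and $\bar b(v)=\max_{u\ge v}b_u$ for $v\in[N]$. Consider the binary tree of dyadic intervals with root $[0,N]$ and leaves $[v-1,v]$. The *margin* of $I=[l,r]$ is
$$M_I=\Big(\min\big\{\bar b(l)-\tfrac12,\ \tfrac12-\bar b(r)\big\}\Big)_+ .$$
Each interval has a *weight* $\omega_I$ and a *pointer* $\pi(I)\in[N]$.

- If $I$ has children $I'$ and $I''$, then $\omega_I=M_I-\max\{M_{I'},M_{I''}\}$, and $\pi(I)$ is the midpoint of $I$.
- If $I$ is a leaf, then $\omega_I=M_I$, and $\pi(I)$ is its right endpoint.

Write $\omega_I(x)$ for the weights obtained from $b_1(x),\dots,b_N(x)$. The *feature map* $\Phi$ has one coordinate for each interval $I$ and each bump $c$ of chart $\pi(I)$:
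$$\Phi(x)_{I,c}=\omega_I(x)\,\varphi_{\pi(I),c}(x).$$
We apply it at $J=\lceil\log_2(2\sqrt n\,\Delta)\rceil+1$ scales:
$$\Psi(x)=\big(\rho_j\,\Phi(x/\rho_j)\big)_{j=0}^{J-1},\qquad \rho_j=\frac{2^j}{4R\sqrt n}.$$
Throughout, $S=(\ell+1)s$.

> **Algorithm 1: The embedding $h$**
>
> *Key:* $N$ independent random $(s,R)$-charts on $\mathbb R^d$, with bumps numbered by integers. Independently, a matrix $A$ with one independent uniform column in $\{\pm1/\sqrt{k_0}\}^{k_0}$ for each coordinate $(j,I,c)$ of $\Psi$.
>
> 1. Pad $x$ with zeros and split it into blocks $x^{(1)},\dots,x^{(K)}\in\mathbb R^d$.
> 2. Return $\frac1{6JS}\big(A\Psi(x^{(1)}),\dots,A\Psi(x^{(K)})\big)$, padded to length $k$.

### 3.1 Parameter setting

Let $N$ be the least power of two with $N\ge TnJ$. Set
$$\delta=\frac1{2TN^2},\qquad s=\lceil36\ln(2/\delta)\rceil,\qquad k_0=\big\lceil C_0\big(2JS\log(NS)+\log(2T)\big)\big\rceil .$$
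Then $J$, $\ell$ and $s$ are $O(L)$, so $S=O(L^2)$ and $k_0=O(L^4)$. Finally, set
$$K=\lfloor k/k_0\rfloor,\qquad d=\lceil n/K\rceil,\qquad R=2d+4 .$$
For large enough $C$ we have $1\le K\le n$ and $R=O(L^4n/k)$.

## 4 Analysis of the embedding

### 4.1 Charts that rarely raise an alarm

The factor $n/k$ in the distortion comes from the diameter $R$ in the next lemma, proved in Appendix A.

**Lemma 1 (Quiet Charts).** *For $d\ge1$, $\delta\in(0,1)$ and $s=\lceil36\ln(2/\delta)\rceil$, there is a random $(s,2d+4)$-chart on $\mathbb R^d$ with $\Pr[b(x)>0]\le\delta$ for every fixed $x$.*

### 4.2 The selection lemma

A *truncation* of an integer $u$ is a number $2^j\lfloor u/2^j\rfloor$ with $j\ge0$. The next two lemmas are deterministic. Their proofs are in Appendix B.

**Lemma 2 (Selection).** *For all $b\in[0,1]^N$:*

- *(a) The weights lie in $[0,\frac12]$, and at most $\ell+1$ are nonzero. They sum to $\frac12$ if $b_N=0$.*
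- *(b) Each weight is 2-Lipschitz in $b$ for the $\ell_\infty$ norm.*
- *(c) If $\omega_I>0$, then $b_{\pi(I)}<1$.*
- *(d) If $\omega_I>0$, then either $\pi(I)=1$, or there is $u$ with $b_u>0$ such that $\pi(I)$ is $u+1$ or a truncation of $u$.*

Part (c) says that every active chart is usable. Part (d) says that the selector goes at most one step past the last alarm.

**Lemma 3 (Sparse Features).** *For any $N$ charts with parameters $(s,R)$:*

- *(a) $\Psi(x)$ is $JS$-sparse for every $x$, and every coordinate of $\Psi$ is 3-Lipschitz.*
- *(b) If $\frac1{2\sqrt n}\le\|x-y\|\le\Delta$ and $b_N(x/\rho_j)=0$ for all $j$, then*
$$\|\Psi(x)-\Psi(y)\|\ge\frac{\|x-y\|}{4R\sqrt S}.$$

### 4.3 Proof of the Robust Embedding Theorem

We run Algorithm 1 with the charts of Lemma 1.

*There are no expansions.* By Lemma 3(a), $\|\Psi(x)-\Psi(y)\|_1\le6JS\|x-y\|$. The columns of $A$ are unit vectors, so each block of $h$ is 1-Lipschitz in its block of the input. Hence $h$ is 1-Lipschitz.

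*The last alarm stays silent.* Fix the adversary's coins. Its queries cause at most $TKJ\le N$ evaluations of $\Phi$. Call the evaluation points $y_1,y_2,\dots$, in order.

Consider a modified interaction in which the $i$th evaluation replaces the alarms $b_i,\dots,b_N$ by zero. By Lemma 2(d), this evaluation uses only charts $1,\dots,i$. Therefore $y_i$ is a function of $A$ and charts $1,\dots,i-1$, and is independent of the remaining charts. By Lemma 1, with probability at least $1-N^2\delta=1-\frac1{2T}$,
$$b_v(y_i)=0\quad\text{for all } i \text{ and all } v\ge i. \tag{1}$$
When (1) holds, the replacements change nothing, so by induction on $i$ the real and modified interactions coincide. In particular, $b_N$ vanishes at every evaluation point of the real interaction.

*The columns in use form a restricted isometry.* Return to the real interaction and condition on the charts. By Lemma 3(a), at most $TKJS\le NS$ columns of $A$ are ever multiplied by a nonzero number. Reveal each column when it is first needed. Its index is determined by the columns revealed earlier, so the revealed columns are independent and uniform. Add independent columns to reach $NS$ in total. By Fact 1, with probability at least $1-\frac1{2T}$,
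$$\|Az\|\ge\tfrac12\|z\|\quad\text{for all $2JS$-sparse $z$ supported on the revealed columns.} \tag{2}$$

*There are no collisions among the queries.* Assume (1) and (2), and let $x,y$ be queries with $1\le\|x-y\|\le\Delta$. Blocks in which they differ by less than $1/(2\sqrt n)$ contribute at most $K/(4n)\le\frac14$ to $\|x-y\|^2$. The other blocks therefore carry at least three quarters of it. Applying Lemma 3(b) and (2) to each of them gives
$$\|h(x)-h(y)\|\ge\frac1{6JS}\cdot\frac12\cdot\frac1{4R\sqrt S}\cdot\frac{\sqrt3}2\,\|x-y\|\ge\frac{\|x-y\|}{56\,RJS^{3/2}} .$$
Finally, $RJS^{3/2}=O(L^8n/k)$. ∎

## 5 The attack

The attack gains a factor of $\sqrt{n/k}$ twice. First, unless an expansion can be found, a typical axis-parallel step shrinks by this factor. Second, we can take $n/2$ such steps while the image moves only $O(\sqrt k)$ times as far as it does in one step.

Set $\eta=2n^2$, $W=n\eta$ and $U=\eta^2\le\Delta$. Let $X=[0,2W)^n$ and $o=-e_1$, so that $1\le\|x-o\|\le U$ for $x\in X$. Let $x^{\oplus i}$ be whichever of $x\pm We_i$ lies in $X$. The map $x\mapsto x^{\oplus i}$ is a volume-preserving involution of $X$.

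Let $f(x)$ be the projection of $h(x)-h(o)$ onto the ball of radius $U$ about the origin. Projection is 1-Lipschitz, so an expansion of $f$ is an expansion of $h$. Let $\gamma$ be the density of $\mathcal N(0,\sigma^2I_k)$, where $\sigma=68W\sqrt{k/n}$.

> **Algorithm 2: One round of the attack**
>
> Sample $x$ uniformly from $X$. All of $g,g_1,g_2,\dots$ are independent $\mathcal N(0,I_n)$ vectors.
>
> *Noise test.* Check the pair $(x,\,x+\eta g)$.
>
> *Gradient test.* Sample $j\in[k]$ uniformly. With $r=2nU$, compute $G=\frac1{r\eta}\sum_{t=1}^rf_j(x+\eta g_t)\,g_t$. If $G\ne0$, check the pair $(x+\eta g,\ x+\eta g+G/\|G\|)$.
>
> *Walk.* Set $x_0=x$ and sample $u\sim\mathcal N(f(x_0),\sigma^2I_k)$. For $i=1,\dots,n$, set $x_i=x_{i-1}^{\oplus i}$ with probability
> $$\min\Big\{1,\ \frac{\gamma(u-f(x_{i-1}^{\oplus i}))}{\gamma(u-f(x_{i-1}))}\Big\},$$
> and set $x_i=x_{i-1}$ otherwise. Check all pairs among $o,x_0,x_n$.

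The two tests provide the first factor, as shown in Appendix C.

**Lemma 4 (Short Edges).** *If the noise test and the gradient test each find an expansion with probability less than $1/(4U^2)$, then for uniform $x\in X$,*
$$\frac1n\sum_{i=1}^n\mathbb E\,\|f(x^{\oplus i})-f(x)\|\le17\,W\sqrt{k/n}.$$

### 5.1 Proof of the Universal Attack Theorem

We show that each round finds a violation with probability at least $1/(4U^2)$. Then $O(U^2)$ rounds suffice, and they use $O(nU^3)=O(n^{13})$ queries. We may assume the hypothesis of Lemma 4.

The pair $(x_0,u)$ has density proportional to $\gamma(u-f(x))$ on $X\times\mathbb R^k$. Each step of the walk is a Metropolis step for this density, whose proposal is a volume-preserving involution. So every pair $(x_i,u)$ has the same law.

It follows that step $i$ is rejected with probability
$$\mathbb E_x\int\big(\gamma(u-f(x))-\gamma(u-f(x^{\oplus i}))\big)_+\,du\ \le\ \frac{\mathbb E\|f(x^{\oplus i})-f(x)\|}{2\sigma},$$
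since the integral is the total variation distance between two Gaussians. By Lemma 4, the expected number of rejections is at most $n/8$. With probability at least $3/4$, at least half of the steps are accepted, and then
$$W\sqrt{n/2}\le\|x_n-x_0\|\le W\sqrt n\le\Delta .$$

Both $u-f(x_0)$ and $u-f(x_n)$ have law $\mathcal N(0,\sigma^2I_k)$. By Markov's inequality, with probability at least $3/4$,
$$\|f(x_n)-f(x_0)\|\le8\sigma\sqrt k=544\,Wk/\sqrt n .$$

With probability at least $1/2$ both events occur, and then $f$ scales the distance between $x_0$ and $x_n$ by at most $544\sqrt2\,k/n<1/D$. If the projection was active at $x_0$ or $x_n$, that point forms an expansion with $o$. Otherwise $(x_0,x_n)$ is a collision of $h$. ∎

## 6 Publishing the key

With a public key, the sequence of charts must be superpolynomially long, and the evaluator must locate the alarms without scanning it. We design charts for which any point that raises an alarm encodes a certificate for that chart.

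**Assumption (Relaxed sink-of-verifiable-line [CHK+19]).** On input $1^\lambda$, a polynomial-time sampler outputs an integer $N_0\ge1$ in binary, a string $z_0$, and circuits $\mathsf{Succ}$ and $\mathsf{Ver}$. The labels $z_v=\mathsf{Succ}^v(z_0)$ have equal length and satisfy $\mathsf{Ver}(v,z_v)=1$ for $0\le v\le N_0$. A *solution* is a pair $(v,z)$ with $0\le v\le N_0$ and $\mathsf{Ver}(v,z)=1$, such that $v=N_0$ or $z\ne z_v$. No polynomial-size adversary finds a solution with non-negligible probability.

This assumption follows from the subexponential hardness of learning with errors [JKKZ21], as does collision-resistant hashing.

We also use the Guruswami–Sudan algorithm [GS99]. Given a word in $\mathbb F_q^n$ and $n$ distinct evaluation points, it lists in polynomial time all polynomials of degree less than $\beta$ that agree with the word in more than $\sqrt{n\beta}$ positions.

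Fix a prime $q\in[n,2n]$. For $x\in\mathbb R^n$, obtain $w(x)\in\mathbb F_q^n$ by rounding each $x_i/4$ to a nearest integer and reducing modulo $q$. The following lemma is proved in Appendix D.

**Lemma 5 (Grid Charts).** *For every $a\in\mathbb F_q^n$ and $s\ge1$, there is an $(s,10n^{3/2})$-chart on $\mathbb R^n$ such that $b(x)>0$ only if $w(x)$ and $a$ agree in at least $s$ positions. For rational $x$, the alarm and the nonzero bumps are rational and computable in polynomial time from $a$ and $x$.*

### 6.1 Proof of the Public Key Theorem

*The charts.* Let $N=2^\ell$ be the least power of two with $N\ge N_0$. The *certificate* $Z_v$ consists of $v$ and the labels of its truncations for $j=0,\dots,\ell$. It has a fixed length of $\beta=\mathrm{poly}(\lambda)$ bits.

From $Z_v$ we can read off the certificate of any truncation of $v$. We can also compute $Z_{v+1}$, because every truncation of $v+1$ is either $v+1$ or a truncation of $v$.

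View the bits of $Z_v$ as the coefficients of a polynomial over $\mathbb F_q$, and let $a^v$ list its values at $1,\dots,n$. For $1\le v\le N_0$, chart $v$ is the chart of Lemma 5 with $a=a^v$ and $s=\lfloor\sqrt{n\beta}\rfloor+1$. Later charts repeat chart $N_0$. This defines $\Phi$ and $\Psi$ with $d=n$ and $R=10n^{3/2}$. The scales $\rho_j=2^j/(40n^2)$ are rational.

*Evaluation.* To compute $\Phi(x)$, list-decode $w(x)$. Keep the polynomials that spell a certificate with index in $[N_0]$ whose labels all pass $\mathsf{Ver}$.

Suppose that no kept certificate contains a solution. Then each one is a true $Z_v$ with $v<N_0$. By Lemma 5, every $v\le N_0$ with $b_v(x)>0$ is on the list. Hence $b_v(x)=0$ for all $v\ge N_0$, including $v=N$, and we can compute all nonzero alarms.

The intervals with positive margin form a path from the root (Appendix B), which we follow. By Lemma 2(d), each certificate that we need can be computed from $Z_0$ or from a listed certificate. So we obtain $\Phi(x)$ in polynomial time.

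*Compression.* Let $H$ be a collision-resistant hash function with $\lambda$-bit outputs. Let $A$ have $2^\lambda$ sign columns that are $2JS$-wise independent, generated by a random polynomial over a binary field. By Fact 1, $O(JS\lambda)$ rows suffice for $A$ to be a restricted isometry of order $2JS$, except with probability $2^{-\lambda}$. We take the number of rows to be a square, so that the entries are rational. The map is a fixed rational multiple of
$$x\mapsto\sum_{j,I,c}\Psi(x)_{j,I,c}\,A_{\bullet,H(j,I,c)} .$$

Suppose an adversary outputs $x,y$ with $1\le\|x-y\|\le\Delta$. Their evaluations meet a solution with negligible probability, since a reduction could otherwise output a random one of the polynomially many accepted pairs. Likewise, except with negligible probability, $H$ is injective on the at most $2JS$ coordinates involved.

Lemma 3 gives
$$\frac{\|x-y\|}{4R\sqrt S}\le\|\Psi(x)-\Psi(y)\|\le3\sqrt{2JS}\,\|x-y\| ,$$
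and $A$ loses at most a further factor of 3. The distortion is therefore $O(RS\sqrt J)$. Since $S=\sqrt n\cdot\mathrm{poly}(\lambda)$, we have reduced the dimension to at most $\sqrt n\,\Lambda$ with distortion at most $n^2\Lambda$, where $\Lambda=(\lambda\log(n\Delta))^{O(1)}$.

*Iteration.* Fix $p$ with $2^{-p}<\varepsilon$. Set $\lambda=\lceil n^c\rceil$ and $\Delta=2^{n^c}$. Compose $p$ independent stages, each built for range $n^4\Delta$ and scaled so that its lower distance bound is 1. We may take a common $\Lambda=n^{O(c)}$.

After $i$ stages the dimension is $n_i\le n^{2^{-i}}\Lambda^2$. The total distortion is at most
$$\prod_{i<p}n_i^2\Lambda\le n^{4-2^{2-p}}\Lambda^{5p}.$$
For small enough $c$ and large $n$, this is at most $n^4$, and $n_p\le n^\varepsilon$. Divide the final output by the product of the stage distortions. A violation of the composition yields a violation of some stage, and an adversary for that stage can sample the other keys itself. ∎

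## 7 Conclusion

Reducing the dimension from $n$ to $k$ under black-box attack costs distortion $\tilde\Theta(n/k)$. Polynomially many queries always expose distortion $\Omega(n/k)$. Nonlinear maps can hide all failures that are worse by more than polylogarithmic factors.

**Theory questions.** Can a public, efficiently computable map attain distortion $\tilde O(n/k)$? Our bounds leave the exponent of $n$ between $1-\varepsilon$ and $4$ when $k=n^\varepsilon$. We also have not determined the best dependence on $\log T$, or the best distortion when an arbitrary decoder replaces Euclidean distance between outputs.

**Connections to learned representations.** Theorem 2 applies to any trained encoder that is meant to preserve Euclidean distances, whatever its architecture. Theorem 1 shows that a bottleneck alone does not imply that severe collisions can be found. An explanation of such attacks on real encoders must use some further property of those encoders.

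## Appendix A. Proof of the Quiet Charts Lemma

Sample centers from a homogeneous Poisson process on $\mathbb R^d$ in which a ball of radius $d$ contains $\mu=\ln(2/\delta)$ centers in expectation. Let $r_i(x)$ be the distance from $x$ to its $i$th nearest center. Define, with one bump for each center $c$,
$$\varphi_c(x)=\min\{1,(d+2-\|x-c\|)_+\},$$
$$b(x)=\min\big\{1,\ \max\{0,\ r_1(x)-d,\ d+3-r_{s+1}(x)\}\big\}.$$
All these functions are 1-Lipschitz, and each bump is supported in a ball of diameter $2d+4$.

Suppose $b(x)<1$. Then $r_1(x)<d+1$, so some bump equals 1 at $x$. Also $r_{s+1}(x)>d+2$, so at most $s$ bumps are nonzero.

If $b(x)>0$, then either the ball of radius $d$ about $x$ is empty, or the ball of radius $d+3$ contains more than $s$ centers. The first event has probability $e^{-\mu}=\delta/2$. The count $Y$ in the larger ball is Poisson with mean $(1+3/d)^d\mu\le e^3\mu$. Hence
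$$\Pr[Y>s]\le e^{-s}\,\mathbb E e^Y\le\exp\big(-36\mu+(e-1)e^3\mu\big)\le e^{-\mu}=\delta/2 .$$
A union bound completes the proof. ∎

## Appendix B. Proofs of the Selection and Sparse Features Lemmas

**Proof of Lemma 2.** (a) The function $\bar b$ is nonincreasing, so the margin of a child is at most that of its parent. A positive margin requires $\bar b(l)>\frac12>\bar b(r)$, which holds for at most one interval on each level. Thus the intervals with positive margin form a path from the root, with at most $\ell+1$ nodes. The weights are nonnegative, vanish off this path, and telescope along it to $M_{[0,N]}=(\frac12-b_N)_+$.

(b) Each $\bar b(v)$ is 1-Lipschitz in $b$, and therefore so is each margin. A weight is either a margin or a difference of two 1-Lipschitz functions.

(c) and (d). Let $\omega_I>0$. If $I=[v-1,v]$ is a leaf, then $\bar b(v)<\frac12<\bar b(v-1)$. So $b_v<1$, and either $v=1$ or $b_{v-1}>0$.

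Otherwise let $I=[l,r]$ have midpoint $v$. If $\bar b(v)\ge\frac12+M_I$, the right child has margin at least $M_I$. If $\bar b(v)\le\frac12-M_I$, the left child does. Either case would give $\omega_I=0$, so
$$\bar b(r)\le\tfrac12-M_I<\bar b(v)<\tfrac12+M_I\le1 .$$
The upper bound gives $b_v<1$. The lower bound gives some $u$ with $v\le u<r$ and $b_u>0$. Since $r-v$ is a power of two that divides $v$, the pointer $v$ is a truncation of $u$. ∎

**Proof of Lemma 3.** (a) By Lemma 2(a,c), at most $\ell+1$ intervals have nonzero weight, and each points to a chart with at most $s$ nonzero bumps. So $\Phi(x)$ is $S$-sparse and $\Psi(x)$ is $JS$-sparse.

A coordinate of $\Phi$ is the product of a 2-Lipschitz function and a 1-Lipschitz function, both with values in $[0,1]$. It is therefore 3-Lipschitz. Passing to $\rho_j\Phi(x/\rho_j)$ preserves this constant.

(b) By the choice of scales, some $j$ satisfies $R\rho_j<\|x-y\|\le2R\rho_j$. The points $x/\rho_j$ and $y/\rho_j$ are more than $R$ apart, so their feature vectors have disjoint supports.

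By Lemma 2(a,c) and Definition 2, $\|\Phi(x/\rho_j)\|_1\ge\frac12$. Sparsity then gives $\|\Phi(x/\rho_j)\|\ge1/(2\sqrt S)$. Therefore
$$\|\Psi(x)-\Psi(y)\|\ge\frac{\rho_j}{2\sqrt S}\ge\frac{\|x-y\|}{4R\sqrt S},$$
as claimed. ∎

## Appendix C. Proof of the Short Edges Lemma

Let $F(x)=\mathbb E f(x+\eta g)$. For a unit vector $v$, differentiating the Gaussian density gives
$$\nabla F_j(x)=\eta^{-1}\,\mathbb E\big[f_j(x+\eta g)\,g\big],\qquad \partial_v^2F_j(x)=\eta^{-2}\,\mathbb E\big[f_j(x+\eta g)(\langle g,v\rangle^2-1)\big].$$
Since $|f_j|\le U=\eta^2$, we have $\|\nabla F_j\|\le\eta$ and $|\partial_v^2F_j|\le2$ everywhere.

*Gradients are small on average.* Fix $x$ and $j$ with $\|\nabla F_j(x)\|>5$. The estimate $G$ is unbiased, with mean squared error at most $nU^2/(\eta^2r)=\frac12$. So $\|G-\nabla F_j(x)\|\le1$ with probability at least $\frac12$.

In that case $v=G/\|G\|$ satisfies $\langle\nabla F_j(x),v\rangle\ge\|G\|-1>3$, and Taylor's theorem gives $F_j(x+v)-F_j(x)>2$. The variable $f_j(x+\eta g+v)-f_j(x+\eta g)$ thus has mean above 2 and is at most $2U$. It exceeds 1 with probability at least $1/(2U)$, and then the tested pair is an expansion.

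The hypothesis now implies $\Pr_{x,j}[\|\nabla F_j(x)\|>5]\le1/U$. Hence $\mathbb E_{x,j}\|\nabla F_j(x)\|^2\le25+\eta^2/U=26$.

The segment from $x$ to $x^{\oplus i}$ lies in an axis-parallel chord of $X$ of length $2W$. Integrating $\|\partial_iF\|$ along that chord and applying Cauchy–Schwarz gives
$$\frac1n\sum_i\mathbb E\|F(x^{\oplus i})-F(x)\|\le\frac{2W}n\sum_i\mathbb E\|\partial_iF(x)\|\le2W\sqrt{26k/n}. \tag{3}$$

*Smoothing changes little.* We have $\|f(x)-f(x+\eta g)\|\le2\eta\|g\|$ unless the pair is an expansion or $\eta\|g\|<1$. For $\eta\|g\|>\Delta$, this follows from $\|f\|\le U\le\Delta$.

The first exception has probability at most $1/(2U)$ by hypothesis. The second has probability at most $\Pr[\chi_2^2<1/U]\le1/(2U)$. The difference never exceeds $2U$, so
$$\mathbb E\|f(x)-F(x)\|\le2\eta\sqrt n+2\le3W/\sqrt n. \tag{4}$$

Apply (4) at $x$ and at $x^{\oplus i}$, both of which are uniform in $X$, and add (3). The lemma follows because $2\sqrt{26}+6<17$. ∎

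## Appendix D. Proof of the Grid Charts Lemma

In coordinate $i$, place walls at $4a_i+4q\mathbb Z$. They divide $\mathbb R^n$ into half-open cubes of side $4q$. Let $d_i(x)$ be the distance from $x_i$ to its nearest wall. Let $d_{(s)}(x)$ be the $s$th smallest of these distances, or $\infty$ if $s>n$. For each cube $c$, and $\theta$ uniform in $[-1,1]$, define
$$\varphi_c(x)=\Pr_\theta[\,x+\theta\mathbf 1\in c\,],\qquad b(x)=\min\{1,(2-d_{(s)}(x))_+\}.$$

The alarm is 1-Lipschitz. For $c=\prod_i[l_i,r_i)$ we have
$$\varphi_c(x)=\tfrac12\Big(\min\{1,\min_i(r_i-x_i)\}-\max\{-1,\max_i(l_i-x_i)\}\Big)_+,$$
which is also 1-Lipschitz. The bumps sum to 1, and each has support of diameter at most $(4q+2)\sqrt n\le10n^{3/2}$.

If $b(x)<1$, then fewer than $s$ coordinates are within distance 1 of a wall. The segment $x+[-1,1]\mathbf 1$ then meets at most $s$ cubes. If $b(x)>0$, then at least $s$ coordinates have $d_i(x)<2$, and each of them satisfies $w(x)_i=a_i$.

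Finally, the segment crosses at most $n$ walls, and sorting the crossings gives all nonzero bumps in polynomial time. ∎
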